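\documentclass[orivec]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\MI}{\mathsf{MI}}
\newcommand{\dom}{\mathit{Dom}}
\newcommand{\clq}{\mathrm{clq}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\#\mathrm{W}[1]}

\begin{document}

\title{Which Constraints Make Conflicts Easy to Count?\\
A Dichotomy for Generic Constraints on Databases with Duplicates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Inconsistency measures that count the minimal inconsistent subsets of a
database are computable in polynomial time under denial constraints.
We prove a converse.
It covers every constraint, in any language, that is preserved by tuple
deletion and is generic, that is, treats all but finitely many domain elements
as uninterpreted.
Databases may contain duplicate tuples, and constraints do not see
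multiplicities.
Unless $\FPT=\Wone$, such a measure has polynomial data complexity only if the
constraint is equivalent to a finite set of denial constraints.
We show that this complexity assumption is necessary.

With no complexity assumption, the same constraints are the only ones for which
the measure is determined by counting logic with a bounded number of variables.
In this setting, the results apply to databases with null values, to
dependencies under the open-world semantics, and to the minimal supports of
arbitrary Datalog queries.
\end{abstract}

\section{Introduction}

A simple way to say how inconsistent a database is consists in counting its
minimal inconsistent subsets.
This gives the measure $\I_M$, and weighting each subset by the inverse of its
size gives $\I_\#$.
Both come from work on propositional knowledge bases~\cite{HK08}.
Parisi and Grant~\cite{PG19,PG23} adapted them, with several other measures, to
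databases with denial constraints.
Among the ten measures in~\cite{PG19}, only these two satisfy the
MI-Separability postulate, and both have polynomial data complexity
(see also~\cite{LKT21}).
That paper closes by proposing to treat other kinds of constraints, such as
inclusion dependencies, and databases with nulls.
This raises the question of how far one can go beyond denial constraints while
keeping the two measures tractable.

Known results answer the question in particular cases.
If a constraint forbids a path between two given nodes, its minimal inconsistent
subsets are simple paths, which are \#P-hard to count~\cite{Val79}.
In query answering, the same objects are called minimal supports.
Bienvenu, Figueira, and Lafourcade~\cite{BFL25} base responsibility measures on
them and obtain polynomial data complexity for unions of conjunctive queries.
Thapa and Staab~\cite{TS26} study them for recursive Datalog, where there can be
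exponentially many.
The closest general result we know is that of Amarilli and Ceylan~\cite{AC22},
strengthened in~\cite{Ama23}.
It shows that counting \emph{all} supports, minimal or not, is \#P-hard for every
unbounded homomorphism-closed query over binary relations.
That problem is hard for many bounded queries too, so it has a different
boundary.
For measures based on repairs, dichotomies are known within the class of
functional dependencies~\cite{LK17,LKR18}.

\vspace*{1mm}
\noindent\textbf{Contribution.}
We answer the question for all generic constraints that are preserved by tuple
deletion, over relations of any arity.
Preservation under deletion is needed for any inconsistency measure to exist.
As in~\cite{LKT21,LKR18}, tuples have identifiers, so a fact may be stored more
than once.
Our lower bounds use this.
\begin{itemize}
\item
Unless $\FPT=\Wone$, the measure $\I_M$ is computable in polynomial time exactly
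when the constraint is equivalent to a finite set of denial constraints.
The same holds for $\I_\#$ and for every positive, isomorphism-invariant
weighting of the minimal inconsistent subsets (Theorem~\ref{th:main}).
\item
Unconditionally, the same constraints are the only ones for which these measures
have bounded counting width.
For all others, the measures cannot be defined in fixed-point logic with counting
(Theorem~\ref{th:main}).
\item
If $\FPT=\Wone$, the polynomial-time characterization is false.
It is therefore equivalent to the assumption under which we prove it
(Theorem~\ref{th:necessary}).
\item
We derive dichotomies for nulls, open-world dependencies, and
homomorphism-closed queries.
Under the Exponential Time Hypothesis, we also obtain a lower bound within the
class of denial constraints (Section~\ref{sec:applications}).
\end{itemize}

The proof uses several known tools from counting complexity.
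Expanding subgraph counts into homomorphism counts, and the observation that
patterns with equally many vertices do not cancel, come from~\cite{CDM17}.
The M\"obius sum over the ways of splitting vertices is used in~\cite{RSW21},
and distinctness of edges as a source of hardness in~\cite{CDR17}.
We isolate one term with parity tags, following the use of the
Cai--F\"urer--Immerman construction~\cite{CFI92} in~\cite{Cur24}.
The difficulty here is that the family of patterns is arbitrary, so their
contributions might cancel.
Our main step (Lemma~\ref{lem:blocks}) builds instances in which all the
contributing patterns have the same sign.

\section{Preliminaries}

\subsection{Notation for Databases and Constraints}

We fix a finite database scheme, whose relations have arity at most $r$, and a
countably infinite domain $\dom$.
A \emph{fact} is an expression $R(a_1,\dots,a_j)$, where $R$ has arity $j$ and
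$a_1,\dots,a_j\in\dom$.
A \emph{database} is a finite set of \emph{tuples}.
Each tuple has its own identifier and carries a fact, and different tuples may
carry the same fact.
In the set semantics of~\cite{PG19}, this amounts to giving each relation one
attribute that the constraints ignore.

We also fix a finite set $\Gamma\subset\dom$ of \emph{constants}.
The other elements of $\dom$ are called \emph{values}.
Two sets of facts are \emph{isomorphic} if a permutation of $\dom$ that fixes
every constant maps one onto the other.

\begin{definition}[Constraint]
A \emph{constraint} $\C$ is a class of finite sets of facts that contains the
empty set.
Its members are called \emph{consistent}.
It is \emph{generic} if it is closed under isomorphism, and
\emph{anti-monotonic} if it is closed under taking subsets.
A database is consistent if the set of facts carried by its tuples is consistent.
\end{definition}

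A set of integrity constraints is thus treated as one constraint, namely their
conjunction.
A \emph{conflict} is an inconsistent set of facts whose proper subsets are all
consistent.
We write $\MI(D)$ for the set of minimal inconsistent subsets of a database $D$.
A set of tuples of $D$ belongs to $\MI(D)$ iff the facts they carry are pairwise
distinct and form a conflict.

A \emph{denial constraint} is a sentence
$\forall\vec x\,\neg[R_1(\vec x_1)\wedge\dots\wedge R_k(\vec x_k)\wedge\psi]$,
where $\psi$ is a conjunction of equalities and inequalities ($\neq$) between
variables and constants.
Order comparisons, which~\cite{PG19} also allows, are not generic.
We return to them in Section~\ref{sec:limits}.

\begin{proposition}\label{prop:bounded}
A generic anti-monotonic constraint is equivalent to a finite set of denial
constraints iff its conflicts have bounded size.
\end{proposition}
\begin{proof}
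Under denial constraints with at most $k$ atoms, each conflict has at most $k$
facts.
Conversely, conflicts of bounded size fall into finitely many isomorphism
classes.
For each class, forbid a representative, with its values replaced by variables
that must differ from each other and from the constants.
By anti-monotonicity, a set is inconsistent iff it contains a conflict, that is,
iff it violates one of these sentences. \qed
\end{proof}

\begin{example}\label{ex:nulls}
Consider a relation $T(\mathit{Number},\mathit{Holder},\mathit{Amount})$ of
tickets, with the dependencies $\mathit{Number}\to\mathit{Amount}$ and
$\mathit{Holder}\to\mathit{Amount}$.
An unknown entry is written $\bot$, and $\Gamma=\{\bot\}$.
Call a set of facts consistent if its unknown entries can be filled in so that
both dependencies hold.
This constraint is generic and anti-monotonic.
For every $j\geq2$, the chain
\[
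T(n_1,h_1,10),\ T(n_2,h_1,\bot),\ T(n_2,h_2,\bot),\ \dots,\
T(n_j,h_{j-1},\bot),\ T(n_j,h_j,20)
\]
is a conflict.
Hence no finite set of denial constraints expresses the constraint.
\end{example}

\subsection{Review of Inconsistency Measures}

An \emph{inconsistency measure} maps databases to nonnegative numbers and
satisfies two postulates~\cite{PG19}.
\emph{Consistency} requires that $\I(D)=0$ iff $D$ is consistent.
\emph{Monotony} requires that $\I(D)\leq\I(D')$ whenever $D\subseteq D'$.
Together they imply that the constraint is anti-monotonic.

\begin{definition}[Conflict-Counting Measure]
Let $\C$ be generic and anti-monotonic.
Let $\omega$ assign a positive rational number to each conflict, with the same
number for isomorphic conflicts.
The associated \emph{conflict-counting measure} is
\[
\I_\omega(D)=\sum_{X\in\MI(D)}\omega(X),
\]
where $\omega(X)$ is the weight of the conflict carried by $X$.
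\end{definition}

Every such function satisfies both postulates.
The weights $\omega(X)=1$ and $\omega(X)=1/|X|$ give $\I_M$ and $\I_\#$.

We study data complexity, so the scheme, $\C$, and $\omega$ are fixed.
Let $\clq_q(H)$ be the number of $q$-cliques of a simple graph $H$.
Computing it, with parameter $q$, is $\Wone$-complete~\cite{FG04}.
Thus $\FPT\neq\Wone$ says that no algorithm computes $\clq_q(H)$ in time
$g(q)\cdot|H|^{O(1)}$ with $g$ computable.
This follows from the Exponential Time Hypothesis (ETH)~\cite{CHKX06}.

For definability, we view a database as a structure whose elements are its tuples
and the domain elements occurring in them.
Its predicates name the constants and give the relation and the components of
each tuple.
Let $C^w$ be first-order logic with counting quantifiers and $w$ variables.
A measure has \emph{bounded counting width} if, for some $w$, it agrees on any
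two databases that satisfy the same $C^w$ sentences.
Every measure definable in fixed-point logic with counting has this
property~\cite{Otto97}.

\section{The Structure of Large Conflicts}

In this section and the next, $\C$ is generic and anti-monotonic.
A \emph{path of length $L$} in a set of facts is a sequence
$\rho_1,v_1,\rho_2,\dots,v_{L-1},\rho_L$ of distinct facts $\rho_i$ of the set
and distinct values $v_i$, such that $v_i$ occurs in both $\rho_i$ and
$\rho_{i+1}$.

\begin{lemma}\label{lem:paths}
For every $L$, all but finitely many conflicts, up to isomorphism, contain a path
of length $L$.
\end{lemma}
\begin{proof}
We use Ding's theorem~\cite{Ding92} (see also~\cite[Ch.~6]{NO12}).
It concerns graphs whose paths have bounded length and whose vertices are
labelled from a finite set.
It states that, in every infinite sequence of such graphs, some graph embeds into
a later one as an induced subgraph, with labels preserved.

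Encode a set $X$ of facts by a labelled graph $G(X)$ with three kinds of
vertices.
Each value of $X$ is a vertex, and these vertices share one label.
Each fact is a vertex, labelled by its relation name and by the constants it
contains, with their positions.
Finally, whenever a value $v$ occurs at position $i$ of a fact $\rho$, there is a
vertex labelled $i$ that is adjacent to just $\rho$ and $v$.
Along a path of $G(X)$, every fourth vertex is a fact.
So a path with $4L$ vertices in $G(X)$ gives a path of length $L$ in $X$.

Suppose that infinitely many pairwise non-isomorphic conflicts have no path of
length $L$.
Then $G(X)$ embeds into $G(X')$ for two of them.
Hence $X$ is isomorphic to a subset of $X'$.
This subset is inconsistent by genericity, so it equals $X'$ by minimality,
a contradiction. \qed
\end{proof}

A long path contains many facts of the same form, joined in pairs by disjoint
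connections.
We now make this precise.

\begin{definition}[Sunflower and Linkage]
A \emph{template} is a fact in which some entries are variables
$x_1,\dots,x_\ell$, with $\ell\geq1$ and each variable occurring.
The set $Y$ of values in the template is its \emph{kernel}.
A \emph{sunflower} is a set of facts obtained from one template by substituting
$\ell$-tuples of distinct values, called \emph{petals}, for the variables.
The petals must be disjoint from each other and from $Y$.

Let $X$ contain a sunflower.
A \emph{link} is a sequence $v_0,\rho_1,v_1,\dots,\rho_j,v_j$, with $j\geq1$,
of distinct values and distinct facts of $X$ such that:
$\rho_i$ contains $v_{i-1}$ and $v_i$;
the ends $v_0$ and $v_j$ lie in different petals;
and the \emph{interior values} $v_1,\dots,v_{j-1}$ lie neither in a petal nor in
$Y$.

An \emph{$m$-linkage} in $X$ is a sunflower with $2m$ petals together with $m$
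links that pair up the petals and share no facts or values $v_i$.
\end{definition}

\begin{example}
In the chain of Example~\ref{ex:nulls}, the facts $T(n_i,h_i,\bot)$ form a
sunflower with empty kernel and petals $(n_i,h_i)$.
The sequence $h_i,T(n_{i+1},h_i,\bot),n_{i+1}$ is a link between consecutive
petals.
Every second such link can be used in a linkage.
\end{example}

\begin{lemma}\label{lem:linkage}
For every $m$ there is an $L$, depending only on $m$, the scheme, and $\Gamma$,
such that every set of facts with a path of length $L$ has an $m$-linkage.
\end{lemma}
\begin{proof}
Each fact has at most $r$ values, and boundedly many facts have a given set of
values.
By the sunflower lemma~\cite{ER60}, a long enough path contains as many facts as
we wish whose value sets have the same pairwise intersection $Y$.
In each of them, replace the values outside $Y$ by variables, in order of first
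occurrence.
Boundedly many templates arise.
Hence, for large $L$, the path contains a sunflower with $r(4rm+1)$ facts.

Since $|Y|<r$, removing the values of $Y$ from the path leaves at most $r$
subpaths.
One of them contains at least $4rm+1$ facts of the sunflower.
Keep only this subpath and the sunflower facts on it.
Each of these facts is next to a value of the subpath, which must lie in its
petal.
So the sequence of values of the subpath visits every remaining petal.

Whenever two successive visits to petals are to different petals, the segment
between them is a link.
This gives at least $4rm$ links, with disjoint sets of facts and of interior
values.
A petal is visited at most $r$ times, so it is an end of at most $2r$ links.
Choose links greedily, each time discarding those that end in a petal already
used.
Each choice removes at most $4r$ links, including the chosen one, so we obtain
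$m$ links with $2m$ distinct end petals.
Restrict the sunflower to these petals. \qed
\end{proof}

Call a conflict \emph{widest} if no conflict with the same number of facts has
more values.
If there is a conflict of size $k$, there is a widest one of size $k$.
The two lemmas therefore give the following.

\begin{corollary}\label{cor:widest}
If the conflicts of $\C$ have unbounded size, then for every $m$ some widest
conflict has an $m$-linkage.
\end{corollary}

\section{Counting Cliques by Measuring Inconsistency}

We show that one widest conflict with a large linkage is enough to express clique
counts through $\I_\omega$, whatever the other conflicts are.

\begin{proposition}\label{prop:reduction}
Let $q\geq3$, and let $K$ be a widest conflict, given with a
$\binom q2$-linkage.
There is a rational $\gamma\neq0$ with the following property.
From $K$ and a graph $H$ with $n$ vertices one can construct databases
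$D_H(J,x,y)$ and rationals $\lambda(J,x,y)$ such that
\[
\sum_{J,x,y}\lambda(J,x,y)\,\I_\omega\big(D_H(J,x,y)\big)=\gamma\cdot\clq_q(H).
\]
The range of the indices and the coefficients $\lambda$ depend on $H$ only
through $n$.
The construction takes time $g(K)\cdot n^{O(r)}$ for a computable function $g$.
\end{proposition}

The rest of the section proves the proposition.
Let $k=|K|$.

\subsection{Reassembling the Facts of a Conflict}

Write $[q]=\{1,\dots,q\}$, and index the links by the two-element subsets of
$[q]$.
The petals and the interior values of the links are called \emph{units}.
The values of $K$ that lie in no unit, including the kernel, are called
\emph{fixed}.

Each unit has a \emph{sort}.
For the link indexed by $\{u,u'\}$, one end petal has sort $u$ and the other has
sort $u'$.
Each interior value has a sort of its own.
Let $m_z$ be the number of units of sort $z$.
Thus $m_z=q-1$ for $z\in[q]$, and $m_z=1$ otherwise.

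A \emph{slot} is a pair $(\rho,P)$, where $\rho\in K$ and $P$ is a unit with at
least one value in $\rho$.
The slot has the sort of $P$.
Let $S_z$ be the set of slots of sort $z$.
Every fact has at most $r$ slots, and a sunflower fact has exactly one.

For each sort $z$, take a set $A_z$ of \emph{names}, to be specified later.
Give each name its own fresh values: an $\ell$-tuple of them if $z\in[q]$, and a
single one otherwise.
An \emph{assignment} $\alpha$ maps each slot in $S_z$ to a name in $A_z$.
It turns $\rho\in K$ into a fact $\rho^\alpha$ as follows.
For each slot $(\rho,P)$, the $i$-th value of $P$ is replaced, wherever it occurs
in $\rho$, by the $i$-th fresh value of the name $\alpha(\rho,P)$.
Fixed values and constants are unchanged.
Put
\[
f(\alpha)=
\begin{cases}
\omega(\{\rho^\alpha\mid\rho\in K\}) &
\text{if these $k$ facts are distinct and form a conflict,}\\
0 & \text{otherwise.}
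\end{cases}
\]

The \emph{pattern} of $\alpha$ is the family $\pi=(\pi_z)_z$, where $\pi_z$
partitions $S_z$ into the sets of slots with the same name.
By genericity, $f(\alpha)$ depends only on $\pi$, and not on the sets $A_z$.
We may therefore write $f(\pi)$ for every family of partitions.

The conflicts obtained in this way need not be isomorphic to $K$, since the facts
may be reconnected in many ways.
The next lemma is all that we need to know about them.

\begin{lemma}\label{lem:blocks}
Some pattern $\pi$ has $f(\pi)>0$.
In every such pattern, each partition $\pi_z$ has exactly $m_z$ blocks.
\end{lemma}
\begin{proof}
Give each unit its own name, and assign that name to all its slots.
The result is isomorphic to $K$, which proves the first claim.

Now let $f(\alpha)>0$, and consider the conflict
$K'=\{\rho^\alpha\mid\rho\in K\}$.
We count its values.
\begin{itemize}
\item It contains all fixed values of $K$.
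\item For each interior value of $K$, it contains at least one fresh value of
that sort.
It contains exactly one iff the corresponding partition has one block.
\item Let $u\in[q]$.
The $q-1$ sunflower facts with a petal of sort $u$ have the same template, and
their images are distinct.
So their slots have $q-1$ distinct names, and all $\ell$ fresh values of each of
these names occur in $K'$.
Any further name assigned to a slot in $S_u$ adds at least one more value.
Hence $K'$ has at least $\ell(q-1)$ fresh values of sort $u$, with equality iff
$\pi_u$ has $q-1$ blocks.
\end{itemize}
These lower bounds add up to the number of values of $K$.
Since $|K'|=k$ and $K$ is widest, each of them is attained. \qed
\end{proof}

Order the patterns by refinement in each sort.
Let $\top$ be the largest pattern, which has one block per sort, and let $\mu$ be
the M\"obius function of this order.
Put $c(\sigma)=\sum_{\pi\leq\sigma}\mu(\pi,\sigma)f(\pi)$.
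M\"obius inversion gives
\begin{equation}\label{eq:mobius}
f(\alpha)=\sum_\sigma c(\sigma)\cdot
[\,\alpha\text{ is constant on every block of }\sigma\,],
\end{equation}
where the bracket is $1$ if the condition holds and $0$ otherwise.

In a partition lattice, the M\"obius function from a partition with $b$ blocks to
the top is $(-1)^{b-1}(b-1)!$, and M\"obius functions multiply over products of
lattices~\cite[Ch.~3]{Sta12}.
By Lemma~\ref{lem:blocks}, all patterns with $f(\pi)>0$ have the same
$\mu(\pi,\top)$.
Therefore
\begin{equation}\label{eq:top}
c(\top)=\big((-1)^{q-2}(q-2)!\big)^{q}\sum_\pi f(\pi)\neq0 .
\end{equation}

\subsection{Isolating the Cliques}

We choose the names so that only the term $\sigma=\top$ of~(\ref{eq:mobius})
survives in a signed sum.
For each sort $z$, let
\[
T_z=\Big\{\tau\in\{1,-1\}^{S_z}\ \Big|\ \prod_{s\in S_z}\tau_s=1\Big\},
\qquad A_z=V(H)\times T_z .
\]
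A name thus consists of a vertex of $H$ and a \emph{tag} $\tau$.
For every nonempty $B\subseteq S_z$,
\begin{equation}\label{eq:tags}
\sum_{\tau\in T_z}\prod_{s\in B}\tau_s=
\begin{cases}|T_z|&\text{if }B=S_z,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Indeed, if $B\neq S_z$, negating one coordinate inside $B$ and one outside $B$
permutes $T_z$ and negates each summand.

If a slot $s$ is assigned the name $(h,\tau)$, we say that it has \emph{vertex}
$h$ and \emph{sign} $\tau_s$.
Let $\mathrm{sgn}(\alpha)$ be the product of the signs of all slots.

The edges of $H$ enter through the links.
In a link $v_0,\rho_1,\dots,\rho_j,v_j$, the fact $\rho_i$ has a slot for the unit
of $v_{i-1}$ and another for the unit of $v_i$.
We require the vertices of these two slots to be adjacent in $H$ if $i=1$, and
equal if $i>1$.
An assignment is \emph{admissible} if it meets all these requirements.
Each requirement concerns the slots of a single fact.
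Define
\[
Z(H)=\sum_{\alpha\text{ admissible}}\mathrm{sgn}(\alpha)\,f(\alpha).
\]

\begin{lemma}\label{lem:Z}
We have $Z(H)=\gamma\cdot\clq_q(H)$, where
$\gamma=q!\,c(\top)\prod_z|T_z|\neq0$.
\end{lemma}
\begin{proof}
Substitute~(\ref{eq:mobius}) into $Z(H)$, and consider the term of a pattern
$\sigma$.
An assignment that is constant on the blocks of $\sigma$ chooses one vertex and
one tag per block.
Admissibility depends only on the vertices, and the sign only on the tags.
Summing over the tags gives the product, over all blocks $B$, of the sums
in~(\ref{eq:tags}).
This product is $0$ if $\sigma\neq\top$, and $\prod_z|T_z|$ if $\sigma=\top$.

For $\sigma=\top$, we choose one vertex $h_z$ per sort.
On the link indexed by $\{u,u'\}$, admissibility determines the vertices of the
interior sorts and says that $h_u$ and $h_{u'}$ are adjacent.
So the admissible choices correspond to the ordered $q$-cliques of $H$.
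Finally, $\gamma\neq0$ by~(\ref{eq:top}). \qed
\end{proof}

\subsection{The Databases}

It remains to obtain $Z(H)$ from the measure.
Let $D_H$ have one tuple for each pair $(\rho,\beta)$, where $\rho\in K$ and
$\beta$ assigns names to the slots of $\rho$, meeting the requirement on $\rho$
if there is one.
This tuple carries the fact $\rho^\beta$.
Its \emph{colour} is $\rho$, and its \emph{sign} is the product of the signs of
its slots.
Colours and signs are only bookkeeping and are not stored in the database.
There are at most $N=k\,(2^{kr}n)^r$ tuples.

For $J\subseteq K$ and integers $x,y\geq1$, obtain $D_H(J,x,y)$ from $D_H$ as
follows.
Delete the tuples whose colour is not in $J$.
Then replace each positive tuple by $x$ copies and each negative tuple by $y$
copies.
A minimal inconsistent subset never contains two copies of a tuple.
Hence
\begin{equation}\label{eq:poly}
\I_\omega\big(D_H(J,x,y)\big)=
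\sum_{\substack{X\in\MI(D_H)\\ \text{colours of }X\text{ in }J}}
\omega(X)\,x^{\mathrm{pos}(X)}y^{\mathrm{neg}(X)},
\end{equation}
where $\mathrm{pos}(X)$ and $\mathrm{neg}(X)$ count the positive and negative
tuples of $X$.

The right side of~(\ref{eq:poly}) is a polynomial $p_J(x,y)$ of degree at most
$N$.
We recover it by interpolation from the points $1\leq x,y\leq N+1$.
By inclusion--exclusion, $\sum_{J\subseteq K}(-1)^{k-|J|}p_J$ is the same sum,
taken over the sets $X$ that use all $k$ colours.
Its homogeneous part of degree $k$ retains the sets with exactly one tuple of
each colour.

Choosing one tuple of each colour is the same as choosing an admissible
assignment $\alpha$.
The chosen set belongs to $\MI(D_H)$ iff $f(\alpha)>0$, and then its weight is
$f(\alpha)$.
So evaluating the homogeneous part at $(x,y)=(1,-1)$ gives $Z(H)$.

All these steps are linear in the measured values, with coefficients that depend
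only on $k$ and $N$.
They involve $2^k(N+1)^2$ databases with at most $N(N+1)$ tuples each.
Together with Lemma~\ref{lem:Z}, this proves Proposition~\ref{prop:reduction}.
\qed

\section{Complexity of Conflict-Counting Measures}

We can now prove the main result, which Table~\ref{tab:summary} summarizes.

\begin{theorem}\label{th:main}
Let $\C$ be a generic anti-monotonic constraint, and let $\I_\omega$ be a
conflict-counting measure for $\C$, on databases with duplicates.
The following are equivalent.
\begin{enumerate}
\item[(a)] $\C$ is equivalent to a finite set of denial constraints.
\item[(b)] $\I_\omega$ has bounded counting width.
\end{enumerate}
They imply the following condition, and are equivalent to it if $\FPT\neq\Wone$.
\begin{enumerate}
\item[(c)] $\I_\omega$ is computable in polynomial time.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{|l||c|c|c|}
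\hline
Constraint & Conflict size & Counting width & Computing $\I_\omega$\\
\hline\hline
Finite set of denial constraints & bounded & bounded & in FP\\
\hline
Not equivalent to one & unbounded & unbounded & not in FP$^*$\\
\hline
\end{tabular}
\vspace*{2mm}
\caption{Conflict-counting measures for generic anti-monotonic constraints on
databases with duplicates ($^*$: unless $\FPT=\Wone$).}
\label{tab:summary}
\end{table}

\begin{proof}
\emph{(a) implies (b) and (c).}
There are finitely many conflicts up to isomorphism.
So $\I_\omega(D)$ can be computed by inspecting the subsets of $D$ of bounded
size and looking up their weights in a finite table.
It is also a fixed linear combination of the numbers of satisfying assignments of
finitely many first-order formulas.
These numbers are determined by the $C^w$ sentences true in $D$, where $w$ bounds
the number of variables in the formulas.

\smallskip
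\emph{(c) implies (a), unless $\FPT=\Wone$.}
Suppose that (c) holds and (a) fails.
By Proposition~\ref{prop:bounded}, the conflicts have unbounded size.
The algorithm for $\I_\omega$ decides consistency, so we can list the conflicts
of each size, up to isomorphism, and find the widest ones.
Given $q\geq3$, search through increasing sizes for a widest conflict $K$ with a
$\binom q2$-linkage.
The search ends by Corollary~\ref{cor:widest}, and its duration depends only on
$q$.

Apply Proposition~\ref{prop:reduction} to the complete graph on $q$ vertices to
compute $\gamma$.
Then apply it to the input graph $H$ and divide by $\gamma$.
This computes $\clq_q(H)$ in time $g'(q)\cdot n^{O(1)}$, where $g'$ is computable
and the exponent does not depend on $q$.
Hence $\FPT=\Wone$.

\smallskip
\emph{(b) implies (a).}
Suppose that (a) fails and that $\I_\omega$ agrees on $C^w$-equivalent databases.
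Fix $q\geq3$, and take $K$ from Corollary~\ref{cor:widest} with
$m=\binom q2$.

Each element of $D_H(J,x,y)$ is described by at most $r$ vertices of $H$ and a
label from a finite set that does not depend on $H$.
For a tuple, the label records its colour, its tags, and its copy number.
For given labels, whether a description denotes a tuple, and which predicates
hold, are quantifier-free conditions on the vertices.
Whether a domain element occurs in some tuple can be expressed with $r$ further
variables.
Thus $D_H(J,x,y)$ is interpreted in $H$ in dimension $r$.

The usual translation along an interpretation~\cite{Otto97} replaces each
variable by $r$ variables and distinguishes cases by label.
It turns a $C^w$ sentence about $D_H(J,x,y)$ into a $C^{w'}$ sentence about $H$,
where $w'$ depends only on $w$ and $r$.
Two $C^{w'}$-equivalent graphs also have the same number of vertices.
By Proposition~\ref{prop:reduction}, they therefore have the same number of
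$q$-cliques.

This holds for every $q\geq3$ with the same $w'$.
However, for $q$ large enough, there are $C^{w'}$-equivalent graphs with
different numbers of $q$-cliques, namely the two Cai--F\"urer--Immerman graphs
over the complete graph on $q$ vertices~\cite{CFI92,Neu24}.
This is a contradiction. \qed
\end{proof}

For $\I_M$ and $\I_\#$, the complexity dichotomy extends to the Lower Value and
Upper Value problems of~\cite{PG19}, with rational thresholds given in binary.
Both measures are integer multiples of $1/|D|!$ and are at most $2^{|D|}$, so
binary search with either problem computes them.

The complexity assumption cannot be weakened.

\begin{theorem}\label{th:necessary}
If $\FPT=\Wone$, there is a generic anti-monotonic constraint for which $\I_M$
and $\I_\#$ are computable in polynomial time, and which is not equivalent to a
finite set of denial constraints.
\end{theorem}
\begin{proof}
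Counting directed cycles of length $j$, with parameter $j$, is
$\Wone$-complete~\cite{FG04}.
Parallel edges can be handled by subdividing all edges.
So, by assumption, these cycles can be counted in a directed multigraph of size
$n$ in time $g(j)\cdot n^{O(1)}$.
We may take $g$ to be increasing and time-constructible, with $g(j)\geq j$.

Use a binary relation $E$ and a unary relation $P$.
Call a set of facts inconsistent if, for some $j\geq2$, it contains a simple
directed $E$-cycle of length $j$ and at least $g(j)$ facts over $P$.
Its conflicts consist of one such cycle and exactly $g(j)$ facts over $P$.
Their sizes are unbounded.

Let $c_j$ count the cycles of length $j$ in the multigraph of $E$-tuples of $D$.
Let $b_j$ count the ways to choose $g(j)$ tuples over $P$ that carry distinct
facts.
Then
\[
\I_M(D)=\sum_j c_jb_j,\qquad \I_\#(D)=\sum_j\frac{c_jb_j}{j+g(j)} .
\]
Only the indices with $g(j)\leq|D|$ contribute, and for these $c_j$ is computed in
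polynomial time.
The number $b_j$ is the coefficient of $x^{g(j)}$ in $\prod_a(1+n_ax)$, where
$n_a$ tuples carry $P(a)$.
It too is computed in polynomial time. \qed
\end{proof}

With $g(j)=2^j$, the same construction gives, unconditionally, a constraint with
unbounded conflicts for which $\I_M$ is computable in time $n^{O(\log n)}$.
So Theorem~\ref{th:main} cannot be strengthened to \#P-hardness for all such
constraints, unless all of \#P is computable in quasi-polynomial time.

\subsection{Consequences for Particular Classes of Constraints}
\label{sec:applications}

We begin with the two extensions proposed in~\cite{PG19}.
Under the closed-world reading, an inclusion dependency can be violated by
deleting a tuple, so no measure satisfies both postulates.
We therefore use the open-world reading.

\begin{corollary}\label{cor:classes}
Assume $\FPT\neq\Wone$.
Define consistency in one of the following ways.
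\begin{enumerate}
\item For a satisfiable finite set $\Sigma$ of first-order sentences whose only
built-in predicate is equality, a set of facts is consistent if it is contained
in a model of $\Sigma$.
This includes inclusion, tuple-generating, and equality-generating dependencies.
\item For a finite set $\Sigma$ of denial constraints, a set of facts is
consistent if each occurrence of the null $\bot$ can be replaced by a non-null
element so that $\Sigma$ holds.
\end{enumerate}
Then, on databases with duplicates, each of $\I_M$ and $\I_\#$ is computable in
polynomial time iff the conflicts have bounded size.
\end{corollary}
\begin{proof}
Both constraints are anti-monotonic.
They are generic when $\Gamma$ consists of the constants of $\Sigma$ and, in the
second case, $\bot$.
Apply Theorem~\ref{th:main} and Proposition~\ref{prop:bounded}. \qed
\end{proof}

A \emph{minimal support} of a Boolean query $Q$ in $D$ is a minimal subset of $D$
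that satisfies $Q$.
A \emph{homomorphism} between sets of facts is a map on $\dom$ that fixes the
constants and sends the facts of the first set to facts of the second.

\begin{corollary}\label{cor:queries}
Assume $\FPT\neq\Wone$.
Let $Q$ be a Boolean query preserved under homomorphisms, such as a Datalog query
without negation or inequality.
On databases with duplicates, its minimal supports can be counted in polynomial
time iff $Q$ is equivalent to a finite union of conjunctive queries.
\end{corollary}
\begin{proof}
The claim is trivial if the empty set satisfies $Q$.
Otherwise, call a set of facts consistent if it does not satisfy $Q$.
The minimal supports are then the minimal inconsistent subsets.
A finite union of conjunctive queries has conflicts of bounded size.
Conversely, if the conflicts have bounded size, preservation under homomorphisms
makes $Q$ equivalent to the union of their finitely many canonical conjunctive
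queries.
Now apply Theorem~\ref{th:main}. \qed
\end{proof}

The same dichotomies hold for the blame
$\sum_{X\in\MI(D),\,t\in X}1/|X|$ assigned to an individual tuple $t$
in~\cite{HK08,BFL25}, since these numbers add up to $\I_M(D)$.

The reduction also limits the efficiency of algorithms within the tractable
class.
Call a denial constraint \emph{plain} if it has no inequalities and no constants.

\begin{corollary}\label{cor:exponent}
Assume ETH, and fix a scheme and a number $d$.
Up to equivalence, only finitely many finite sets of plain denial constraints
over the scheme allow $\I_M$ to be computed in time $O(|D|^d)$ on databases with
duplicates.
\end{corollary}
\begin{proof}
Take $\Gamma=\emptyset$, and consider such a set.
If one of its widest conflicts has a $\binom q2$-linkage,
Proposition~\ref{prop:reduction} detects $q$-cliques in time $O(n^{d'})$, where
$d'$ depends only on $d$ and $r$.
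Under ETH this is impossible for some $q\geq3$ that depends only on
$d'$~\cite{CHKX06}.
By Lemma~\ref{lem:linkage}, there is an $L$, depending only on $d$ and the scheme,
such that no widest conflict has a path of length $L$.

A labelled graph that is large enough, in terms of its number of labels and the
length of its longest path, has a label-preserving homomorphism to a proper
induced subgraph~\cite[Ch.~6]{NO12}.
Apply this to the graph $G(K)$ from Lemma~\ref{lem:paths}.
A large enough widest conflict $K$ would then have a homomorphism to a proper
subset of itself.
This is impossible, because homomorphisms preserve violations of plain denial
constraints.

So the widest conflicts, and hence all conflicts, have size bounded in terms of
$d$ and the scheme.
Only finitely many generic anti-monotonic constraints satisfy this bound. \qed
\end{proof}

\subsection{Limits of the Characterization}\label{sec:limits}

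Genericity cannot be dropped.

\begin{example}
Let the domain be ordered.
Forbid every sequence of facts $E(a_0,a_1),\dots,E(a_{j-1},a_j)$ with
$s=a_0<a_1<\dots<a_j=t$, where $s<t$ are constants and the order is dense.
The conflicts are these sequences, so their sizes are unbounded.
Yet $\I_M$ counts the paths between two nodes of an acyclic multigraph, which
takes polynomial time.
\end{example}

The theorem is also specific to measures that count conflicts.

\begin{example}
View each fact $E(a,b)$ as an undirected edge, and require the edges to form a
forest.
The conflicts are the cycles, so $\I_M$ and $\I_\#$ fall on the hard side.
Three other measures of~\cite{PG19} are computable in polynomial time.
The number $\I_P$ of tuples that lie in a minimal inconsistent subset is obtained
by finding the bridges.
The minimum number $\I_H$ of deletions is obtained from a maximum-weight spanning
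forest.
The measure $\I_A$, based on the number of maximal consistent subsets, is obtained
from the matrix-tree theorem.
The last two are hard for some denial constraints~\cite{PG19}.
\end{example}

\section{Conclusions and Future Work}

For generic anti-monotonic constraints on databases with duplicates, and assuming
$\FPT\neq\Wone$, the tractability of $\I_M$ and $\I_\#$ characterizes denial
constraints.
Nulls, recursion, and open-world dependencies keep these measures tractable
exactly when the resulting constraint can be rewritten as finitely many denial
constraints.
The assumption is necessary for this statement, and the corresponding statement
about counting width needs no assumption.

We have not proved the lower bounds for duplicate-free databases in which the
constraints may inspect every attribute.
Duplicates are used in~(\ref{eq:poly}) to separate conflicts by size, colour, and
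sign, and we do not know whether they can always be avoided.
Two other questions remain.
One is to find the tractable constraints over an ordered domain.
The other is to do so for $\I_P$.
The examples of Section~\ref{sec:limits} show that both answers must go beyond
denial constraints.

\begin{thebibliography}{99}

\bibitem{Ama23}
A.~Amarilli.
Uniform reliability for unbounded homomorphism-closed graph queries.
In \emph{ICDT}, 2023. arXiv:2209.11177.

\bibitem{AC22}
A.~Amarilli and \.I.~\.I. Ceylan.
The dichotomy of evaluating homomorphism-closed queries on probabilistic graphs.
\emph{Logical Methods in Computer Science}, 18(1), 2022.

\bibitem{BFL25}
M.~Bienvenu, D.~Figueira, and P.~Lafourcade.
Shapley revisited: Tractable responsibility measures for query answers.
arXiv:2503.22358, 2025.

\bibitem{CFI92}
J.-Y. Cai, M.~F\"urer, and N.~Immerman.
An optimal lower bound on the number of variables for graph identification.
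\emph{Combinatorica}, 12(4):389--410, 1992.

\bibitem{CHKX06}
J.~Chen, X.~Huang, I.~A. Kanj, and G.~Xia.
Strong computational lower bounds via parameterized complexity.
\emph{J. Comput. Syst. Sci.}, 72(8):1346--1367, 2006.

\bibitem{Cur24}
R.~Curticapean.
Count on CFI graphs for \#P-hardness.
In \emph{SODA}, 2024.

\bibitem{CDM17}
R.~Curticapean, H.~Dell, and D.~Marx.
Homomorphisms are a good basis for counting small subgraphs.
In \emph{STOC}, 2017.

\bibitem{CDR17}
R.~Curticapean, H.~Dell, and M.~Roth.
Counting edge-injective homomorphisms and matchings on restricted graph classes.
In \emph{STACS}, 2017.

\bibitem{Ding92}
G.~Ding.
Subgraphs and well-quasi-ordering.
\emph{J. Graph Theory}, 16(5):489--502, 1992.

\bibitem{ER60}
P.~Erd\H{o}s and R.~Rado.
Intersection theorems for systems of sets.
\emph{J. London Math. Soc.}, 35:85--90, 1960.

\bibitem{FG04}
J.~Flum and M.~Grohe.
The parameterized complexity of counting problems.
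\emph{SIAM J. Comput.}, 33(4):892--922, 2004.

\bibitem{HK08}
A.~Hunter and S.~Konieczny.
Measuring inconsistency through minimal inconsistent sets.
In \emph{KR}, 2008.

\bibitem{LK17}
E.~Livshits and B.~Kimelfeld.
Counting and enumerating (preferred) database repairs.
In \emph{PODS}, 2017.

\bibitem{LKR18}
E.~Livshits, B.~Kimelfeld, and S.~Roy.
Computing optimal repairs for functional dependencies.
In \emph{PODS}, 2018. arXiv:1712.07705.

\bibitem{LKT21}
E.~Livshits, R.~Kochirgan, S.~Tsur, I.~F. Ilyas, B.~Kimelfeld, and S.~Roy.
Properties of inconsistency measures for databases.
In \emph{SIGMOD}, 2021. arXiv:1904.06492.

\bibitem{NO12}
J.~Ne\v{s}et\v{r}il and P.~Ossona de Mendez.
\emph{Sparsity: Graphs, Structures, and Algorithms}.
Springer, 2012.

\bibitem{Neu24}
D.~Neuen.
Homomorphism-distinguishing closedness for bounded treewidth.
In \emph{STACS}, 2024.

\bibitem{Otto97}
M.~Otto.
\emph{Bounded Variable Logics and Counting: A Study in Finite Models}.
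Springer, 1997.

\bibitem{PG19}
F.~Parisi and J.~Grant.
Inconsistency measures for relational databases.
arXiv:1904.03403, 2019.

\bibitem{PG23}
F.~Parisi and J.~Grant.
On measuring inconsistency in definite and indefinite databases with denial
constraints.
\emph{Artificial Intelligence}, 318, 2023.

\bibitem{RSW21}
M.~Roth, J.~Schmitt, and P.~Wellnitz.
Detecting and counting small subgraphs, and evaluating a parameterized Tutte
polynomial: Lower bounds via toroidal grids and Cayley graph expanders.
In \emph{ICALP}, 2021.

\bibitem{Sta12}
R.~P. Stanley.
\emph{Enumerative Combinatorics}, volume~1, second edition.
Cambridge University Press, 2012.

\bibitem{TS26}
R.~B. Thapa and S.~Staab.
Causality and minimal supports in recursive Datalog.
arXiv:2607.16443, 2026.

\bibitem{Val79}
L.~G. Valiant.
The complexity of enumeration and reliability problems.
\emph{SIAM J. Comput.}, 8(3):410--421, 1979.

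\end{thebibliography}

\end{document}
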